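# Low Non-Pearson Noise Identifies Causal Networks with Smooth Monotone Mechanisms of Any Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data from a structural causal model, we ask whether low noise can replace a functional form in identifying the causal network. We let each variable be an arbitrary twice continuously differentiable function of its parents and its noise, increasing and invertible in the noise. The noise of all non-root variables has a common small scale $\alpha$. We assume that the noise densities are positive and continuously differentiable, and that no edge vanishes with the noise. We also assume that the small noise terms are centered, have finite variance and small effects, and lie outside the Pearson family.

We prove that, for any fixed smoothness bound of order above two and all sufficiently small $\alpha$, every model that obeys the bound and has a wrong causal order is at total variation distance at least $\kappa\alpha$ from the truth. Neither faithfulness nor genericity is needed. The rate $\alpha$, the smoothness order two, and the exclusion of Pearson laws are all sharp for this bound. We extend the result to partially low noise and to multiple environments, where a greedy description length search recovers all local networks, provided its codes can approximate the true densities.

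## 1 Introduction

We study variables generated by equations $X_i=F_i(X_{\mathrm{pa}_i},E_i)$, where neither the form of $F_i$ nor the law of the noise $E_i$ is known. The data may come from one environment or from several, each with its own equations. We want to recover the fully oriented network of each environment.

Suppose, for example, that a laboratory records a dose and a response. The response may saturate, and the disturbance may act before the saturation, after it, or on its steepness. The experimenter cannot vouch for additive noise. What she can say is that the response is smooth and the disturbance is small.

Mian, Kamp, and Vreeken (2023) aim at exactly this kind of discovery, free of assumptions on the shape of the dependencies, and use low noise to orient edges. Their guarantee, however, is stated for additive Gaussian noise. Some restriction is unavoidable, since with unrestricted mechanisms every causal order fits every distribution (Hyvärinen and Pajunen 1999; Peters et al. 2014).

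We show that at low noise a bound on smoothness is restriction enough. A wrong order can still fit the data, but for non-Pearson noise its mechanisms must become ever rougher as the noise shrinks. Under the assumptions of Sec. 4.1, we contribute the following.

1. We prove that low non-Pearson noise on the non-root variables identifies the whole network, within any class of monotone mechanisms that is compact in the local $C^2$ topology.
2. We show that if only some variables have low noise, and each affects its children to first order, each orients the edges that an intervention on it would orient.
3. We give a greedy algorithm for $m$ variables and $d$ environments that uses $O(dm^2)$ local scores. It is consistent if every edge is oriented by low noise in some environment and the codes approximate the truth. Environments may both remove and introduce edges.
4. We show that the rate, the smoothness order and the noise condition in our bound cannot be improved.

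## 2 Related Work

Classical identifiability results fix how the noise enters. They cover linear (Shimizu et al. 2006), additive (Hoyer et al. 2009; Peters et al. 2014), post-nonlinear (Zhang and Hyvärinen 2009) and location-scale models (Immer et al. 2023). Ni (2026) gives a recent survey. For general bijective mechanisms on two variables, Xi et al. (2025) derive a differential equation that holds whenever both directions fit, and note that a general analysis may need new techniques. Mooij et al. (2010) proposed to prefer the direction with the smoother non-additive mechanism. Our theorem gives conditions under which a smoothness preference is provably correct.

Methods for little or no noise (Janzing et al. 2012; Blöbaum et al. 2018; Marx and Vreeken 2019) treat pairs, and postulate that the slope of the mechanism is uncorrelated with features of the input distribution. Mian, Kamp, and Vreeken (2023) build on them for networks. We need no such postulate. Our result does not contain theirs, because Gaussian noise is one of our exceptions.

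The closest techniques come from independent component analysis (ICA). Buchholz and Schölkopf (2024) prove approximate identifiability for nearly linear and nearly isometric mixing. Manring and Huang (2026) contrast analytic mixing with kinks in the source densities. Our mechanisms may be far from linear and our densities may be analytic. Moreover, linearizing in the small noise does not orient even a single invertible pair, so our argument must go to second order. It then meets the classical link between Pearson laws and quadratic Stein kernels (Stein 1986; Diaconis and Zabell 1991).

Our algorithm follows the sink removal scheme of Peters et al. (2014), and its statistical analysis follows Barron and Cover (1991).

## 3 Preliminaries

**Setup and Notation** Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,m\}$, with parent sets $\mathrm{pa}_i$ and families $\mathrm{fa}_i=\mathrm{pa}_i\cup\{i\}$. We write TV for total variation distance and KL for Kullback–Leibler divergence. Logarithms are natural. Convergence in $C^2_{\rm loc}$ means uniform convergence on compact sets of a function and its first two derivatives.

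**Mechanisms** A *mechanism* is a $C^2$ function $F(x,e)$ on $\mathbb R^p\times\mathbb R$ such that $\partial_eF>0$ and $F(x,\cdot)$ maps onto $\mathbb R$. Its *residual map* $\varphi$ is defined by $F(x,\varphi(x,y))=y$. If mechanisms converge in $C^2_{\rm loc}$ to a mechanism, then so do their residual maps, by monotonicity and implicit differentiation.

**Definition 1** *A class $\mathcal F$ of mechanisms is* tame *if every sequence in it has a subsequence that converges in $C^2_{\rm loc}$ to a mechanism.*

For the main example, fix $\varepsilon>0$ and any constants $L_R$. Take all mechanisms for which, on each ball of radius $R$,
$$\|F\|_{C^{2,\varepsilon}}+\|\varphi\|_{C^1}\le L_R. \tag{1}$$
This Hölder class is tame by the Arzelà–Ascoli theorem. We always allow a mechanism to be applied to a subset of the available inputs.

**Pearson Laws** The exceptional noise laws are the following.

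**Definition 2** *A positive $C^1$ density $\nu$ on $\mathbb R$ is* Pearson *if $q\,\nu'/\nu$ is affine for some nonzero polynomial $q$ of degree at most two.*

Since $\nu'/\nu$ has no real pole, such a density is either Gaussian or of type IV. Type IV means proportional to $(1+\zeta^2)^{-\lambda}e^{\mu\arctan\zeta}$ after an affine change of variable, and includes Student's $t$. The logistic and Gumbel laws, for instance, are not Pearson.

We also use the Darmois–Skitovich theorem (see Comon 1994): if two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.

## 4 Causal Discovery from Low-Noise Data

**Problem Statement** *Given data from one or more environments and a tame class $\mathcal F$, determine a causal order and the local network of each environment, without knowing the noise laws or which variables have low noise.*

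We first state the model, then define a score, and then give the guarantees.

### 4.1 Causal Model and Assumptions

In a single environment, let $S\subseteq V$ be the set of *quiet* variables, and let
$$X_i=F_i(X_{\mathrm{pa}_i},\alpha N_i)\quad(i\in S),\qquad X_i=F_i(X_{\mathrm{pa}_i},U_i)\quad(i\notin S). \tag{2}$$
Each $F_i$ is a mechanism that depends on each of its parents. The noise variables are independent and have positive $C^1$ densities on $\mathbb R$. The $N_i$ have mean zero and finite, possibly different, variances. Only $\alpha$ varies.

Solving (2) gives $X=\Psi(U,\alpha N)$, with law $P_\alpha$. The map $\Psi(u,e)$ is a $C^2$ diffeomorphism of $\mathbb R^m$, and its inverse consists of the residual maps $\varphi_i$. The limit $X^0=\Psi(U,0)$ lives on the connected manifold
$$M=\{x:\varphi_i(x)=0\text{ for all }i\in S\}.$$

**Assumptions for Orienting Edges** We assume throughout Secs. 4 and 5:

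- **(A1) Noise shape.** No $N_i$ is Pearson.
- **(A2) Small effects.** $\mathbb E|X-X^0|^2=O(\alpha^2)$ as $\alpha\to0$.
- **(A3) Visible parents.** For $i\in S$ and $a\in\mathrm{pa}_i$, at least one of $\partial_aF_i$ and $\partial_a\partial_eF_i$ is nonzero at $(x_{\mathrm{pa}_i},0)$ for some $x\in M$.

The $U_i$ may be Pearson. Assumption (A2) holds for Lipschitz mechanisms. It also holds if the gradients grow polynomially and the noise has all moments. Assumption (A3) says that each parent affects either the noiseless value or the noise amplitude. By implicit differentiation it gives, for $i\in S$,
$$a\in\mathrm{fa}_i\iff \partial_a\varphi_i\text{ or }\partial_a\partial_i\varphi_i\text{ is not identically zero on }M. \tag{3}$$

**Definition 3** *A quiet variable $i$* moves *$c$ if*
$$\mathbb E[\chi'(X^0_c)\,\partial_{e_i}\Psi_c(U,0)]\neq0$$
*for some bounded $C^1$ function $\chi$ with bounded derivative. An edge $a\to c$ is* pinned *if $c$ is quiet, or if $a$ is quiet and moves $c$.*

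Moving means that the first-order effect of the noise of $i$ on the law of $X_c$ does not cancel. It is an infinitesimal version of the influentiality assumption of Tian and Pearl (2001). Every quiet variable moves itself, as $\chi=\tanh$ shows. Edges into quiet variables are pinned without any such condition.

**Assumptions for Multiple Environments** Each environment $k=1,\dots,d$ has its own model (2), with its own graph $G^k$, quiet set, mechanisms, noise laws and scale $\alpha^k$. Nothing has to be invariant. In Sec. 5 we add:

- **(A4) Coverage.** The union $G^*=\bigcup_kG^k$ is acyclic, and each of its edges is pinned in at least one environment.

### 4.2 Encoding the Causal Model

Let $j\in W\subseteq V$ and $I\subseteq W\setminus\{j\}$. To describe $X_W$ with $j$ as a sink that has inputs $I$, we use a countable list $\mathcal M(W,j,I)$ of densities
$$q(x_W)=q_0(x_{W\setminus j})\;q_1\big(\hat\varphi(x_I,x_j)\big)\;\partial_j\hat\varphi(x_I,x_j).$$
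Here $q_0$ and $q_1$ are arbitrary densities, and $\hat\varphi$ is the residual map of a mechanism in $\mathcal F$. Each list has code lengths $\ell(q)$ with $\sum_qe^{-\ell(q)}\le1$.

Given a set $D^k$ of $n$ independent samples from environment $k$, the Minimum Description Length (MDL) score is
$$L^k(W,j,I)=\inf_{q\in\mathcal M(W,j,I)}\Big\{2\ell(q)-\sum_{x\in D^k}\log q(x_W)\Big\}.$$
The factor two is a standard device for obtaining finite-sample bounds. The residual density $q_1$ is learned, because the direction of an edge will be read from its shape.

### 4.3 Asymptotic Guarantees

All proofs are in Appendix A. Our first lemma says that a smooth map that nearly preserves the noise law can only permute and rescale the small noise terms, up to an error of $o(\alpha^2)$.

**Lemma 4** *Let $U,N$ be noise vectors as in Sec. 4.1, satisfying (A1), and let $\mu_\alpha$ be the law of $(U,\alpha N)$. Let $\alpha_n\to0$, and let $T_n\to T$ in $C^2_{\rm loc}$, where $T_n$ and $T$ are $C^2$ diffeomorphisms. Suppose $\mathrm{TV}(T_n\mu_{\alpha_n},\mu_{\alpha_n})=o(\alpha_n)$. Write $H_n,H$ for the $e$-components of $T_n,T$. Then there is an invertible matrix $A$, with one nonzero entry per row, such that*

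1. *$H(u,e)-Ae$ vanishes on $\{e=0\}$, together with its first and second derivatives;*
2. *for every $R$,*
$$\mathbb E\big[\mathbf 1\{|U|\le R\}\min(1,|H_n(U,\alpha_nN)/\alpha_n-AN|)\big]=o(\alpha_n).$$

The second lemma says that a small noise term cannot be nearly independent of a variable that it moves.

**Lemma 5** *Let $h\in S$, $B\subseteq V$ and $\alpha_n\to0$. Suppose there are numbers $m_n$ such that, at noise level $\alpha_n$,*
$$\mathbb E[\chi(X_B)(\tanh N_h-m_n)]=o(\alpha_n)$$
*for all compactly supported $C^1$ functions $\chi$. Then $h$ moves no variable in $B$.*

We next define the competing explanations. For an order $\prec$ on $V$ and a variable $a$, let $\mathcal Q(\prec,a)$ contain all laws under which
$$X_j=\hat F_j(X_{\prec j},\hat E_j),\qquad \hat F_j\in\mathcal F,\qquad\text{for all }j\succeq a,$$
where the $\hat E_j$ are independent of each other and of $X_{\prec a}$. The laws of $X_{\prec a}$ and of the $\hat E_j$ are unrestricted. All of these choices may depend on $\alpha$. Our main result is the following.

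**Theorem 6** *Assume (A1)–(A3) and let $\mathcal F$ be tame. There are $\kappa,\alpha_0>0$, depending on the model and on $\mathcal F$, with the following property. If $a\to c$ is pinned and $c\prec a$, then*
$$\mathrm{TV}(P_\alpha,Q)\ge\kappa\alpha\qquad\text{for all }0<\alpha\le\alpha_0\text{ and all }Q\in\mathcal Q(\prec,a).$$

Under the same assumptions we obtain two corollaries.

**Corollary 7** *Suppose every non-root variable is quiet and $\alpha\le\alpha_0$. Then every DAG that generates $P_\alpha$ with mechanisms in $\mathcal F$ and independent noise contains $G$. If $\mathcal F$ contains the true mechanisms, $G$ is therefore the unique minimal such DAG.*

**Corollary 8** *Suppose every quiet variable moves its children and $\alpha\le\alpha_0$. Then a DAG that is Markov equivalent to $G$, and generates $P_\alpha$ with mechanisms in $\mathcal F$, orients every edge incident to $S$ as $G$ does.*

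The DAGs that remain in Corollary 8 form the interventional equivalence class of Hauser and Bühlmann (2012) for observational data plus one intervention on each quiet variable. In this sense, a quiet variable is worth an intervention.

**Proof sketch** For intuition, let $X_2=X_1+\alpha N$, where $X_1$ has density $\pi$ and $N$ has density $\nu$. Given $X_2=y$, the noise has density approximately
$$\nu(z)\big(1-\alpha z(\log\pi)'(y)\big).$$
A reverse mechanism must produce this $y$-dependent tilt from one fixed noise law. It acts on a window of width $\alpha$, where a tame function is quadratic up to $o(\alpha^2)$. Hence it can deform $\nu$ only along a quadratic vector field $q$. Matching the tilt requires $(q\nu)'\propto z\nu$, which is Pearson's equation.

For networks, we take two independent samples and exchange one residual of the competing model between them. If the competitor fits, this exchange nearly preserves the true noise law, and the competitor's unknown noise laws drop out. Lemma 4 then matches the residual to a single true noise term. Lemma 5 shows that the two belong to the same variable.

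## 5 Greedy Algorithm

Theorem 6 applies even when the competitor explains only its last variable. We can therefore find sinks one at a time.

**Algorithm 1: Sink removal by description length**

```
Input: datasets D^1, ..., D^d; threshold λ_n
W ← V
while W is not empty do
    j ← argmin over j in W of  Σ_k L^k(W, j, W∖{j})
    for k = 1, ..., d do
        pa_j^k ← { a in W∖{j} :
                   L^k(W, j, W∖{j,a}) − L^k(W, j, W∖{j}) > λ_n }
    W ← W∖{j}
return the local networks and their union
```

**Guarantee** Let $p^k_W$ be the density of $X_W$ in environment $k$. As in Barron and Cover (1991), we measure the quality of the lists by the resolvability
$$R_n=\max\ \inf_{q\in\mathcal M(W,j,I)}\big\{\mathrm{KL}(p^k_W\|q)+2\ell(q)/n\big\}.$$
The maximum runs over environments $k$, sets $W$ closed under taking parents in $G^*$, sinks $j$ of $G^*[W]$, and sets $I\supseteq\mathrm{pa}^k_j$. For these choices the true density has the form of Sec. 4.2 whenever $\mathcal F$ contains the true mechanisms. If the lists approximate these densities arbitrarily well in KL, then $R_n\to0$.

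**Theorem 9** *Assume (A1)–(A4) and let $\mathcal F$ be tame. There are $C,\alpha_0>0$ such that the following holds if all $\alpha^k\le\alpha_0$. With $\alpha=\min_k\alpha^k$, Algorithm 1 removes the variables in a reverse topological order of $G^*$ with probability at least*
$$1-C\,(R_n+1/n)/\alpha^2 .$$
*If in addition $\lambda_n=o(n)$ and $nR_n+1=o(\lambda_n)$, then at fixed noise levels it returns exactly $G^1,\dots,G^d$ with probability tending to one as $n\to\infty$.*

Comparing the recovered networks reveals which edges each environment lacks or adds. Under our assumptions this covers the edge-introducing interventions that Mian, Kamp, and Vreeken (2023) leave open.

**Complexity Analysis** The algorithm evaluates $O(dm^2)$ local scores. We make no claim about the cost of one evaluation. If the true densities are listed with code length at most $\ell^*$, then $O((\ell^*+1)/\alpha^2)$ samples per environment find the order at any fixed confidence.

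## 6 Evaluation of the Assumptions

We now ask whether Theorem 6 can be improved. For the first three questions we use the pair
$$X_1\sim\mathcal N(0,1),\qquad X_2=X_1+\alpha N, \tag{4}$$
where $N$ has mean zero, finite variance and a positive $C^1$ density. This model satisfies (A2) and (A3).

**Q1. Is the rate optimal?** It is.

**Proposition 10** *The reverse model $X_2\sim\mathcal N(0,1)$, $X_1=X_2-\alpha N$ has a law $Q_\alpha$ with $\mathrm{KL}(P_\alpha\|Q_\alpha)=\alpha^2\mathbb EN^2/2$. Hence $\mathrm{TV}(P_\alpha,Q_\alpha)=O(\alpha)$, and $o(\alpha^{-2})$ samples cannot tell the two directions apart.*

**Q2. Must Pearson noise be excluded?** The bound fails for every Pearson law that the model allows.

**Proposition 11** *If $N$ in (4) is Pearson, there are reverse models with mechanisms in one tame class and $\mathrm{TV}(P_\alpha,Q_\alpha)=o(\alpha)$.*

For Gaussian $N$ the reversal is exact, by linear regression. For type IV noise we claim only that the bound fails.

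**Q3. Do bounded second derivatives suffice?** They do not, so the smoothness threshold is exactly two.

**Proposition 12** *There is a non-Pearson $N$ such that, for every $\alpha\in(0,1]$, model (4) is reproduced exactly by a reverse model. The reverse mechanisms satisfy (1) uniformly in $\alpha$, with $C^2$ in place of $C^{2,\varepsilon}$.*

**Q4. Can a quiet variable be worth more than an intervention?** Not in general.

**Proposition 13** *For every $G$ and $S$ there are a model and a tame class that satisfy the assumptions of Corollary 8, such that every DAG left by that corollary generates $P_\alpha$ for all $\alpha$.*

## 7 Discussion and Conclusion

We showed that low non-Pearson noise and a smoothness bound identify causal networks without a functional form. This gives a precise sense in which the causal factorization is the simplest. When all non-roots are quiet, only the causal orders have mechanisms that stay smooth as the noise vanishes.

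The result has limits. The constants $\kappa$ and $\alpha_0$ come from a compactness argument and are not explicit. The quiet noise terms within an environment shrink at a common rate, and we assume full support and no hidden confounding. The MDL score is idealized, and we report no experiments. Explicit constants and widely separated noise scales remain open.

## A Proofs

In A.1–A.3, $n$ indexes a sequence and is not a sample size, and $\alpha$ stands for $\alpha_n$.

### A.1 Proof of Lemma 4

Let $\pi$ be the density of $U$, let $\nu=\prod_i\nu_i$ be the density of $N$, and put $\rho_i=\nu_i'/\nu_i$. If $U$ has no coordinates, integrals over $u$ are evaluations. We need one algebraic fact.

**Lemma 14** *Assume (A1). If the $D_i$ are polynomials of degree at most two and $\sum_i\rho_i(w_i)D_i(w)$ is affine, then all $D_i$ are zero.*

**Proof:** Fix $i$. For fixed $w_{-i}$, the hypothesis shows that $\rho_i(w_i)D_i(w)$ is a polynomial of degree at most two in $w_i$. Subtract these identities for two values of $w_{-i}$. The coefficient of $w_i^2$ in $D_i$ is constant, so we obtain $l\rho_i=q$ with $l$ affine and $\deg q\le2$.

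If $l\ne0$, continuity of $\rho_i$ forces it to be a polynomial of degree at most two. Then $\nu_i$ is the exponential of a polynomial of degree at most three, and integrability makes it Gaussian. This contradicts (A1).

Hence $l=0$ for all choices, so every $D_i$ depends on $w_i$ alone. Each $\rho_iD_i$ is then affine, and (A1) gives $D_i=0$. □

**Setup.** Since $T_n(U,\alpha N)\to T(U,0)$ almost surely, $T$ preserves the law of $(U,0)$. Thus $H(u,0)=0$ for all $u$. Since $DT$ is invertible, so is $A(u)=\partial_eH(u,0)$.

Let $K_n$ be the $u$-component of $T_n$, and define
$$Z_n(u,z)=H_n(u,\alpha z)/\alpha,\qquad J_n=(\pi\circ K_n)\,|\det DT_n|,$$
$$\epsilon_n(u)=\int\big|\nu(Z_n(u,z))J_n(u,\alpha z)-\pi(u)\nu(z)\big|\,dz .$$
The $J_n$ converge in $C^1_{\rm loc}$ to a positive function $J$. By change of variables,
$$\int\epsilon_n(u)\,du=2\,\mathrm{TV}(T_n^{-1}\mu_\alpha,\mu_\alpha)=o(\alpha). \tag{5}$$

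**First order.** Suppose that $u_n\to u$ and $\epsilon_n(u_n)\to0$ along a subsequence. Put $b_n=Z_n(u_n,0)$. Then $Z_n(u_n,z)-b_n\to A(u)z$ in $C^1_{\rm loc}$. On the unit cube, $Z_n(u_n,\cdot)$ is therefore eventually injective with Jacobian bounded below.

If $|b_n|\to\infty$ along a subsequence, the integral of $\nu(Z_n(u_n,\cdot))$ over the cube would tend to zero. This contradicts $\epsilon_n(u_n)\to0$, so $b_n$ is bounded. Every limit point $b$ satisfies
$$\nu(b+A(u)z)\,J(u,0)=\pi(u)\nu(z)\quad\text{for all }z .$$
Hence $b+A(u)N$ has the law of $N$, and taking means gives $b=0$. By the Darmois–Skitovich theorem and invertibility, $A(u)$ has exactly one nonzero entry in each row and column. The variances determine these entries up to sign, so $A(u)$ lies in a fixed finite set.

By (5), this argument applies to almost every $u$, with $u_n=u$. Since $A(\cdot)$ is continuous, it is a constant $A$. We have shown that $\nu(Az)=\nu(z)/|\det A|$, and that along any subsequence
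$$u_n\to u,\ \ \epsilon_n(u_n)\to0\quad\Longrightarrow\quad Z_n(u_n,z)\to Az\ \text{ in }C^1_{\rm loc}. \tag{6}$$

**Second order.** Fix $R$. Let $\Delta_n(u,\cdot)$ be the second-order Taylor polynomial of $Z_n(u,z)-Az$ at $z=0$, and let $\beta_n(u)$ be the norm of its coefficient vector. The second derivatives of the $H_n$ are equicontinuous on compact sets. So there is a bounded function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
$$|Z_n(u,z)-Az-\Delta_n(u,z)|\le\alpha|z|^2\omega(\alpha|z|)\qquad(|u|\le R,\ \alpha|z|\le1). \tag{7}$$

We claim that for each $\eta>0$ there is $C$ such that, for all large $n$,
$$\min(1,\beta_n(u))\le\eta\alpha+C\epsilon_n(u)\qquad(|u|\le R). \tag{8}$$
Otherwise there are a subsequence and points $u_n\to u$ for which $\delta_n=\beta_n(u_n)$ satisfies $\delta_n\ge\eta\alpha$ and $\epsilon_n(u_n)=o(\min(1,\delta_n))$. The quadratic coefficients of $\Delta_n$ are $O(\alpha)$, so (6) gives $\delta_n\to0$.

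Pass to a further subsequence on which $\alpha/\delta_n$ converges and $\Delta_n(u_n,\cdot)/\delta_n$ converges to a polynomial map $D\neq0$. By (7), locally uniformly in $z$,
$$\frac{\nu(Z_n(u_n,z))J_n(u_n,\alpha z)}{\pi(u_n)\nu(z)}=c_n\big(1+\delta_nf(z)+o(\delta_n)\big),$$
$$f(z)=\sum_i\rho_i((Az)_i)D_i(z)+l(z).$$
Here $c_n\to1$ are constants, and $l$ is a linear function that comes from expanding $J_n$.

The left side equals $1+o(\delta_n)$ in $L^1$ on every cube, because $\epsilon_n(u_n)=o(\delta_n)$. Thus $f$ is a local $L^1$ limit of constants, and so is constant. Lemma 14, applied with $w=Az$, gives $D=0$. This contradiction proves (8). Together with (5), it yields
$$\int_{|u|\le R}\min(1,\beta_n(u))\,du=o(\alpha). \tag{9}$$

**Conclusion.** The quadratic part of $\Delta_n$ is $\frac\alpha2\partial_e^2H_n(u,0)[z,z]$. Dividing (9) by $\alpha$ therefore gives $\partial_e^2H(u,0)=0$. Together with $H(u,0)=0$ and $\partial_eH(u,0)=A$ for all $u$, this proves part 1.

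For part 2, the event $\alpha|N|>1$ has probability $O(\alpha^2)$. Outside it, and for $|U|\le R$, (7) gives
$$\min(1,|Z_n(U,N)-AN|)\le C(1+|N|^2)\min(1,\beta_n(U))+\alpha|N|^2\omega(\alpha|N|).$$
The first term contributes $o(\alpha)$ by independence, finite variance and (9). The second contributes $o(\alpha)$ by dominated convergence. □

### A.2 Proof of Lemma 5

Put $\xi_i=\partial_{e_i}\Psi(U,0)$. Almost surely,
$$(X-X^0)/\alpha\to\sum_{i\in S}\xi_iN_i.$$
By (A2), the convergence also holds in $L^1$ and the limit lies in $L^2$. The $N_i$ are centered and independent of each other and of $U$, so each $\xi_i$ lies in $L^2$. In particular, the expectation in Definition 3 exists.

Write
$$g=\tanh N_h-\mathbb E\tanh N_h,\qquad \gamma=\mathbb E[N_h\tanh N_h]>0,\qquad \Gamma(\chi)=\mathbb E[\nabla\chi(X^0_B)\cdot(\xi_h)_B].$$
Since $g$ is centered and independent of $U$ and of the other $N_i$,
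$$\mathbb E[\chi(X_B)g]=\mathbb E[(\chi(X_B)-\chi(X_B^0))g]=\alpha\gamma\,\Gamma(\chi)+o(\alpha).$$
By hypothesis, the left side also equals $(m_n-\mathbb E\tanh N_h)\,\mathbb E\chi(X_B)+o(\alpha)$. Choosing one $\chi$ with $\mathbb E\chi(X_B^0)>0$ shows that $(m_n-\mathbb E\tanh N_h)/\alpha$ converges. Hence there is a constant $\lambda$ with
$$\Gamma(\chi)=\lambda\,\mathbb E\chi(X^0_B)$$
for all compactly supported $C^1$ functions $\chi$.

Since $\xi_h$ is integrable, smooth cutoffs and dominated convergence extend this identity to bounded $\chi$ with bounded gradient. Taking $\chi=1$ gives $\lambda=0$. So $\Gamma$ vanishes, and $h$ moves no variable in $B$. □

### A.3 Proof of Theorem 6 and its corollaries

Suppose the theorem fails. There are finitely many edges and orders. We can therefore fix a pinned edge $a\to c$ and an order with $c\prec a$, and find $\alpha=\alpha_n\to0$ and $Q_n\in\mathcal Q(\prec,a)$ with
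$$\mathrm{TV}(P_\alpha,Q_n)=o(\alpha). \tag{10}$$
By tameness we may assume that the mechanisms $\hat F_{j,n}$ of $Q_n$ and their residual maps $\hat\varphi_{j,n}$ converge in $C^2_{\rm loc}$ to $\hat F_j$ and $\hat\varphi_j$.

**Claim.** *Let $i\in S$, and let $j$ be the $\prec$-last member of $\mathrm{fa}_i$. If $j\succeq a$, then $j=i$, and $i$ moves no variable that precedes it.*

The claim gives the desired contradiction. If $c$ is quiet, take $i=c$. Then $j\succeq a\succ c$, so $j\ne i$. Otherwise $a$ is quiet and moves $c\prec a$, which contradicts the claim for $i=a$. It remains to prove the claim.

**Step 1: Exchanging a residual.** Put $Y_l=\hat\varphi_{l,n}(X)$ for $l\succeq j$. The map $X\mapsto(X_{\prec j},Y_j,Y_{\succ j})$ is a triangular $C^2$ diffeomorphism, and both it and its inverse converge in $C^2_{\rm loc}$. Under $Q_n$ its three blocks are independent.

Let $\tilde X$ be an independent copy of $X$, and mark its associated variables by tildes. Exchange $Y_j$ with $\tilde Y_j$, keep the other blocks, and map back to obtain $(X^*,\tilde X^*)$. This operation preserves $Q_n\otimes Q_n$. By (10), it changes $P_\alpha\otimes P_\alpha$ by $o(\alpha)$ in total variation.

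Written in the true noise coordinates, the operation is a map $T_n$ that satisfies the hypotheses of Lemma 4 for the noise vectors $(U,\tilde U)$ and $(N,\tilde N)$. Let $A$ be the resulting matrix.

Since $\mathrm{fa}_i$ contains nothing after $j$, the $i$-th true residual of $X^*$ is $\theta_n(X_{\prec j},\tilde Y_j)$, where
$$\theta_n(x_{\prec j},y)=\varphi_i\big(x_{\prec j},\hat F_{j,n}(x_{\prec j},y)\big).$$
As a function of the two samples, its limit is
$$\Theta(x,\tilde x)=\varphi_i(x_{\prec j},w),\qquad w=\hat F_j\big(x_{\prec j},\hat\varphi_j(\tilde x)\big).$$
By part 1 of Lemma 4, there are $h\in S$ and $b\neq0$ such that $\Theta$ agrees to second order on $M\times M$ either with $b\varphi_h(x)$ or with $b\varphi_h(\tilde x)$.

**Step 2: The match lies in the second copy.** Suppose it is $b\varphi_h(x)$. Then $\partial\Theta/\partial\tilde x_j$ and its first derivatives vanish on $M\times M$. We evaluate at $\tilde x=x\in M$, where $w=x_j$ and $\partial w/\partial\tilde x_j=1$.

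The vanishing of $\partial\Theta/\partial\tilde x_j$ gives $\partial_j\varphi_i=0$ on $M$. Since $\partial_i\varphi_i>0$, this forces $i\prec j$. A second derivative in $\tilde x_j$ gives $\partial_j^2\varphi_i=0$ on $M$. The mixed derivative in $\tilde x_j$ and $x_i$ then gives $\partial_i\partial_j\varphi_i=0$ on $M$. As $j\in\mathrm{fa}_i$, this contradicts (3).

So $\Theta$ matches $b\varphi_h(\tilde x)$. Since $\Theta$ does not involve $\tilde x_{\succ j}$, (3) gives
$$\mathrm{fa}_h\subseteq\{l:l\preceq j\}. \tag{11}$$
Moreover, $\Theta$ depends on $\tilde x$ only through $\hat\varphi_j(\tilde x)$. The nonzero gradients of $\varphi_h$ and $\hat\varphi_j$ are therefore parallel on $M$. Because $\varphi_h$ vanishes on the connected manifold $M$, the function $\hat\varphi_j$ equals a constant $y_0$ there. That is,
$$x_j=\hat F_j(x_{\prec j},y_0)\qquad\text{for }x\in M. \tag{12}$$

**Step 3: Localization.** All expectations below are under $P_\alpha\otimes P_\alpha$. Fix a compact set $K$ of values of $x_{\prec j}$. Let $\mathcal E=\{|U|\le1\}$, an event of fixed positive probability that concerns the first copy. Put
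$$\hat N=\frac{\theta_n(X_{\prec j},\tilde Y_j)}{b\alpha},\qquad \Xi=\mathbf 1_{\mathcal E}\,\mathbf 1\{\tilde X_{\prec j}\in K\}\min(1,|\hat N-\tilde N_h|).$$
We show that $\mathbb E\,\Xi=o(\alpha)$.

Since $\tilde N_h=\varphi_h(\tilde X)/\alpha$, (11) makes $\Xi$ a function of $(X,\tilde X_{\prec j},\tilde Y_j)$. Under $Q_n\otimes Q_n$, this triple is independent of $\tilde Y_{\succ j}$. Under the true model $\tilde Y_{\succ j}$ converges almost surely, so we can fix $R$ with $\Pr(|\tilde Y_{\succ j}|\le R)\ge1/2$ for all large $n$. By (10),
$$\mathbb E\,\Xi\le2\,\mathbb E\big[\Xi\,\mathbf 1\{|\tilde Y_{\succ j}|\le R\}\big]+o(\alpha).$$

By (A2), we have $|\tilde X-\tilde X^0|\le1$ outside an event of probability $O(\alpha^2)$. Suppose this holds, together with $\tilde X_{\prec j}\in K$ and $|\tilde Y_{\succ j}|\le R$. Then $\tilde X^0_{\prec j}$ is bounded, so (12) bounds $\tilde X^0_j$ and hence $\tilde X_j$. The competitor's equations then bound $\tilde X_{\succ j}$, and so $\tilde U$ is bounded. None of these bounds depends on $n$. Part 2 of Lemma 4 now gives $\mathbb E\,\Xi=o(\alpha)$.

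**Step 4: Identifying the variable.** Let $\chi$ be $C^1$ with compact support, and take $K$ to be that support. Then
$$\begin{aligned}\Pr(\mathcal E)\,\mathbb E[\chi(\tilde X_{\prec j})\tanh\tilde N_h]&=\mathbb E[\chi(\tilde X_{\prec j})\mathbf 1_{\mathcal E}\tanh\hat N]+o(\alpha)\\&=\mathbb E[\chi(\tilde X_{\prec j})]\;\mathbb E[\mathbf 1_{\mathcal E}\tanh\hat N]+o(\alpha).\end{aligned}$$
The first equality is Step 3. The second uses (10) and the independence of $\tilde X_{\prec j}$ and $(X,\tilde Y_j)$ under $Q_n\otimes Q_n$.

By Lemma 5, $h$ moves no variable before $j$. Since $h$ moves itself, and $h\preceq j$ by (11), we get $h=j$.

Thus $j$ is quiet, and by (11) it is the last member of its own family. Steps 1–4 therefore apply with $j$ in place of $i$, for the same maps $T_n$ and the same matrix $A$. Rows $i$ and $j$ of $A$, in the first copy, both have their nonzero entry in the column of $\tilde N_j$. As $A$ is invertible, $i=j$. This proves the claim and the theorem. □

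**Proof of Corollary 7:** All edges are pinned. By Theorem 6, a topological order of the competing DAG is also one of $G$. In this order, the conditional quantiles of $X_j$ given its predecessors are $F_j(x_{\mathrm{pa}_j},e)$, where $e$ runs through the quantiles of the noise and hence through $\mathbb R$. These functions are continuous, and $P_\alpha$ has a positive density. Since $F_j$ depends on each parent, no parent can be omitted. □

**Proof of Corollary 8:** Every edge incident to $S$ is pinned. A DAG that reverses one of them has a topological order that Theorem 6 excludes. □

### A.4 Proof of Theorem 9

Define the excess score
$$\Lambda^k(W,j,I)=L^k(W,j,I)+\sum_{x\in D^k}\log p^k_W(x).$$
Write $p=p^k_W$, and let $p(D)$ and $q(D)$ denote likelihoods of $D^k$. We use two tail bounds, valid for $t>0$.

First, suppose every $q$ in the list has $\mathrm{TV}(p,q)\ge\tau\ge0$. Then $\int\sqrt{pq}\le\sqrt{1-\tau^2}\le e^{-\tau^2/2}$. Markov's inequality for $\sqrt{q(D)/p(D)}$ and a union bound give
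$$\Pr(\Lambda^k<n\tau^2-t)\le\sum_qe^{-\ell(q)}e^{(n\tau^2-t)/2}e^{-n\tau^2/2}\le e^{-t/2}. \tag{13}$$

Second, the negative part of $\log(p(D)/q(D))$ has mean at most $\mathbb E[q(D)/p(D)]\le1$. For the triples in the definition of $R_n$, Markov's inequality therefore gives
$$\Pr(\Lambda^k>t)\le(nR_n+1)/t. \tag{14}$$

**Order.** Let $W$ be closed under taking parents in $G^*$. In each environment, $X_W$ follows a model that satisfies (A1)–(A3), and pinned edges within $W$ remain pinned. Choose $\kappa$ and $\alpha_0$ valid in Theorem 6 for all these finitely many models.

Take $I=W\setminus\{j\}$. If $j$ is not a sink of $G^*[W]$, then by (A4) it has an outgoing edge in $W$ that is pinned in some environment. In that environment, Theorem 6 with $j$ last gives (13) with $\tau=\kappa\alpha$. In the other environments we use (13) with $\tau=0$.

Put $t=n\kappa^2\alpha^2/(3d)$. Apply (13) and (14) to all $W$, $j$ and $k$, and use $e^{-t/2}\le1/t$. With probability at least $1-dm2^m(nR_n+2)/t$, every non-sink has $\sum_k\Lambda^k\ge2dt$ and every sink has $\sum_k\Lambda^k\le dt$. For fixed $W$, the difference $\Lambda^k-L^k$ does not depend on $j$. So the algorithm removes a sink at every step, which proves the first statement.

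**Parents.** Let $j$ be a sink of $G^*[W]$. If $a\notin\mathrm{pa}^k_j$, then (13) and (14) show that both excess scores in the comparison are $O_P(nR_n+1)$. Their difference is below $\lambda_n$ with probability tending to one.

If $a\in\mathrm{pa}^k_j$, the list that omits $a$ has positive TV distance from $p$. Otherwise, take densities in the list that converge to $p$. By tameness, their residual maps converge along a subsequence to a residual map $\hat\varphi$ that does not involve $x_a$. Independence passes to the limit, so $\hat\varphi(X)$ is independent of $X_{W\setminus j}$ under $p$. The conditional law of $X_j$ then does not depend on $x_a$, which is impossible by the proof of Corollary 7.

By (13) and (14), the score difference therefore exceeds a positive multiple of $n$, and hence $\lambda_n$, with probability tending to one. □

### A.5 Proofs for Section 6

Let $g$ be the standard Gaussian density and $\nu$ the density of $N$. In the coordinates $y=x_2$ and $z=(x_2-x_1)/\alpha$, model (4) has density $g(y-\alpha z)\nu(z)$.

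**Proof of Proposition 10:** The reverse model has density $g(y)\nu(z)$. The divergence is therefore
$$\mathbb E[X_2^2-X_1^2]/2=\alpha^2\mathbb EN^2/2.$$
Pinsker's inequality, for one sample and for $n$ samples, gives the other two statements. □

**Proof of Proposition 11:** There is a polynomial $q(z)=q_0+q_1z+q_2z^2$ with $(q\nu)'=-z\nu$. For a Gaussian it is the variance. For type IV, finite variance means $\lambda>3/2$. The derivative of $(1+\zeta^2)\nu$ is then $\nu$ times a nonconstant affine function. It integrates to zero, so this affine function is a multiple of $z$.

In both cases $\nu\le C(1+|z|)^{-3}$ and $|\nu'|\le C(1+|z|)^{-4}$. Define
$$r_\theta(z)=-\theta q_0+\int_0^z\big(1-\tfrac12\tanh(2\theta q'(t))\big)\,dt,\qquad\nu_\theta=(\nu\circ r_\theta)\,r_\theta'.$$
Then $r_\theta'\in[\frac12,\frac32]$, so $\nu_\theta$ is a density. At $\theta=0$ we have $\partial_\theta\nu_\theta=-(q\nu)'=z\nu$.

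For $|\theta|\le1$ we have $|\partial_\theta r_\theta|\le C(1+z^2)$ and $|\partial_\theta r'_\theta|\le C(1+|z|)$. Hence $|\partial_\theta\nu_\theta|\le C(1+|z|)^{-2}$. It follows that $\|\nu_\theta-\nu-\theta z\nu\|_1$ is $o(|\theta|)$ as $\theta\to0$, and at most $C|\theta|$ for all $\theta$.

Let $Q_\alpha$ have density $g(y)\nu_{\alpha y}(z)$. By dominated convergence, this density is within $o(\alpha)$ in $L^1$ of $g(y)\nu(z)(1+\alpha yz)$. The true density is within $O(\alpha^2)$ of the same function, since $g''$ is integrable and $\mathbb EN^2<\infty$. Thus $\mathrm{TV}(P_\alpha,Q_\alpha)=o(\alpha)$.

Under $Q_\alpha$, the residual
$$-\alpha r_{\alpha y}(z)=\alpha^2q_0x_2-\int_0^{x_2-x_1}\Big(1-\tfrac12\tanh\big(2x_2(\alpha q_1+2q_2t)\big)\Big)dt$$
is independent of $X_2$. It is jointly smooth in $(\alpha,x_1,x_2)\in[0,1]\times\mathbb R^2$, and its slope in $x_1$ lies in $[\frac12,\frac32]$. The corresponding mechanisms therefore form a tame class. □

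**Proof of Proposition 12:** Take $\nu=\psi g$, where $\psi$ is smooth, even, positive and nonconstant, but constant outside a bounded interval. This density is not analytic, so it is not Pearson. Given $X_2=y$, the noise has density
$$\nu_\theta(z)\propto\psi(z)\exp\big(\theta z-(1+\alpha^2)z^2/2\big),\qquad\theta=\alpha y .$$
Let $m_\theta$ be its mean, and let $T_\theta$ be the increasing map that carries $\nu_0$ to $\nu_\theta$. Differentiating the identity between the distribution functions gives
$$\partial_\theta T_\theta=\tau_\theta(T_\theta),\qquad\tau_\theta(z)=\frac1{\nu_\theta(z)}\int_z^\infty(t-m_\theta)\nu_\theta(t)\,dt .$$

In the right tail, $\nu_\theta$ is proportional to a Gaussian density with variance $\sigma^2=1/(1+\alpha^2)$ and mean $\mu=\theta\sigma^2$. There,
$$\tau_\theta(z)=\sigma^2+(\mu-m_\theta)\,\sigma\int_0^\infty e^{-t(z-\mu)/\sigma-t^2/2}\,dt ,$$
and the left tail is analogous. So $\tau$ and each of its derivatives in $(\theta,z)$ are bounded, uniformly over $z\in\mathbb R$, $\alpha\in(0,1]$ and bounded $\theta$.

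By Grönwall's inequality,
$$T_\theta(z)=z+\theta v(\theta,z),\qquad T_\theta^{-1}(z)=z+\theta\bar v(\theta,z),$$
where $v$, $\bar v$ and their first two derivatives are bounded in the same sense.

The variable $\hat E=-\alpha T^{-1}_{\alpha X_2}(N)$ is independent of $X_2$. We have $X_1=\hat F(X_2,\hat E)$ exactly, with mechanism and residual map
$$\hat F(y,e)=y+e-\alpha^2y\,v(\alpha y,-e/\alpha),\qquad\hat\varphi(y,x)=x-y-\alpha^2y\,\bar v(\alpha y,(y-x)/\alpha).$$
Each derivative costs at most a factor $1/\alpha$. Both maps are therefore bounded in $C^2$ on every ball, uniformly in $\alpha$. □

**Proof of Proposition 13:** Take linear mechanisms with positive coefficients, Gaussian $U_i$ and logistic $N_i$. Then (A1)–(A3) hold. Total effects are positive, so every quiet variable moves its children.

Let $\hat G$ be Markov equivalent to $G$ and agree with it on all edges incident to $S$. By Chickering (1995), $G$ can be turned into $\hat G$ by reversing, one at a time, only edges on which the two differ. Each such edge $a\to c$ is covered when it is reversed, meaning that $\mathrm{pa}_c=\mathrm{pa}_a\cup\{a\}$.

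Neither $a$ nor $c$ is quiet. So the law of $(X_a,X_c)$ given $X_{\mathrm{pa}_a}$ is Gaussian, with linear mean and parameters free of $\alpha$. Factorizing it in the other order gives linear Gaussian mechanisms that are again free of $\alpha$. By induction, $\hat G$ generates $P_\alpha$ with fixed linear mechanisms. The finitely many mechanisms obtained in this way, over all $\hat G$, form a tame class. □
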